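# Overcomplete Factorial Encoding and the Optimal Distortion of Unimodal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** A point of a $d$-dimensional manifold, such as a torus, is encoded by $n$ conditionally independent firing events in a layer of $M$ neurons, and is then decoded optimally. Suppose that the neural responses are unimodal (their superlevel sets are convex in the manifold's coordinates), that $d\ge2$ and $n\ge d+2$, and that $M$ exceeds a constant. It is proved that the least possible mean squared error is

$$\frac{1}{M^2}\left(\frac kn+\frac{k^2}{n^2}\right),\qquad k=M^{2/(n-d+3)},$$

up to factors that depend on neither $n$ nor $M$. This order is attained by a factorial encoder with about $k$ scalar factors. Conversely, in every large unimodal network that attains it, a positive fraction of the neurons have slab-shaped encoding cells. Two further results hold for fixed $n$ with no restriction on the responses. The error exponent $2/d$ of an ordinary vector quantiser is optimal if and only if $d(n-1)\le4$, and the optimal exponent is found exactly when $d\ge2n$.

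## 1 Introduction

A network can represent a manifold jointly, with each neuron responding to one small region. It can also represent it factorially, with each neuron responding to one coordinate, so that the input is located by intersecting several long thin cells. The question addressed here is whether minimising the reconstruction error is enough to force the second kind of representation.

Luttrell [1] posed this question for a network of $M$ neurons from which $n$ firing events are observed. He replaced the mean squared error $D$ by an upper bound $D_1+D_2$, which corresponds to a decoder that superposes reference vectors. He then compared two symmetric families of encoders on the 2-torus. The factorial family won only when $M\lesssim12$ and $n$ was large. He also argued that it cannot win on a flat manifold, because one of the factors may receive no firing event.

In this paper $D$ itself is minimised, to within constant factors, over all unimodal encoders. No symmetry or parametric form is assumed. For $d\ge2$ and $n\ge d+2$ the outcome is the reverse of that found for $D_1+D_2$. Factorial encoding has the optimal order for every large $M$, on flat and curved manifolds alike, and slab-shaped cells are necessary to reach that order. For fixed $n$ the error decays as

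$$M^{-2(n-d+1)/(n-d+3)},$$

whereas that of a vector quantiser decays as $M^{-2/d}$.

The obstacle identified in [1] is real, and it determines this exponent. The remedy is to use many more than $d$ factors, so that almost any sample of firing events contains enough of them to locate the input. Extra factors use up neurons that could have improved the resolution. The main work is to prove that no unimodal encoder can escape this trade-off.

### 1.1 Vector Quantisers and Population Codes

The closest earlier work falls into four groups.

1. **Vector quantisers.** For $n=1$ the optimal error has order $M^{-2/d}$ [3]. Stochastic vector quantisers with $n>1$ and a superposing decoder are studied in [1, 2].

2. **Multiple descriptions.** Quantising an overcomplete set of linear coordinates protects against erasures [4]. So does layered polynomial coding [5], whose limits follow from entropy inequalities [6, 7]. These ideas are used in appendices C and D. In that literature, distinct encoders produce the descriptions and losses are imposed from outside. Here a single encoder is sampled repeatedly. Repetitions act as losses, and their frequency is part of the design.

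3. **Multidimensional tuning.** The dependence of Fisher information on tuning width and dimension is analysed in [8]. Eurich and Wilke [9] showed by this criterion that a feature is best encoded by tuning that is narrow in one direction and broad in the others, which is the cell shape obtained here. Finkelstein et al. [10] compared particular pure (factorial) and conjunctive (joint) populations, and found that the better choice depends on population size and decoding time.

4. **Mean squared error with few spikes.** Fisher information overlooks rare large errors [11]. The balance between these and local errors has been studied for parametric families of Poisson neurons, in one dimension [11, 12] and in several [13].

The works in groups 3 and 4 optimise within, or choose between, specified families of response functions. To my knowledge, neither the matching bounds nor the shape theorem below has appeared before, and the same is true of the unrestricted exponents in section 4.

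### 1.2 Structure of this Paper

Section 2 sets up the model. Section 3 states the results for unimodal encoders, and section 4 states those for arbitrary encoders. Section 5 applies them to the comparison made in [1], and section 6 describes the limiting regimes. The proofs are in the appendices.

## 2 Basic Theoretical Framework

### 2.1 Input Manifold

The input is $\mathbf x=\phi(\theta)$, where $\theta$ has a probability density on $Q=[0,1]^d$. The map $\phi$ takes $Q$ into a Euclidean space, is Lipschitz, and is injective on the interior of $Q$. It is assumed that on some closed subcube, called the *patch*, $\phi$ is bi-Lipschitz and the density is bounded away from zero.

The pair consisting of $\phi$ and the density is called the *source*. Examples are the uniform flat cube and the uniform torus

$$\phi(\theta)=(\cos2\pi\theta_1,\sin2\pi\theta_1,\dots,\cos2\pi\theta_d,\sin2\pi\theta_d).$$

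Unless otherwise stated, $c$ and $C$ are positive constants that depend only on the source, and $\asymp$ denotes equality up to such constants.

### 2.2 Objective Function

An *encoder* is a family of measurable response functions $p_y(\theta)=\Pr(y|\theta)\ge0$, for $y=1,\dots,M$, with $\sum_yp_y=1$. Neurons that never fire are allowed. The output $\mathbf y=(y_1,\dots,y_n)$ has probability

$$\Pr(\mathbf y|\theta)=p_{y_1}(\theta)\cdots p_{y_n}(\theta).$$

This is the law of the first $n$ firing events of independent Poisson neurons whose rates are proportional to the $p_y$. The objective function, normalised as in [1], is

$$D=2\min_{\mathbf x'(\cdot)}\mathbb E\,\|\mathbf x-\mathbf x'(\mathbf y)\|^2 .$$

The minimum is over all decoders, and is attained by the posterior mean.

### 2.3 Encoding Cells

An encoder is *unimodal* if every set $\{\theta:p_y(\theta)>t\}$ is convex. Log-concave responses, monotone functions of a linear coordinate, and indicators of convex sets all qualify. Different neurons may have unrelated shapes, heights and orientations.

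A weaker condition will suffice in two dimensions. An encoder is *$B$-peaked* if each set $\{p_y>t\}$ meets every line parallel to the $\theta_1$ axis in at most $B$ intervals. This allows curved and disconnected cells. A unimodal encoder is 1-peaked.

The lower bounds use these conditions only inside the patch. To describe shapes, rescale the patch to a unit cube, and let the *cell* $F(y,t)$ be the part of it on which $p_y>t$. Cells of zero volume are ignored. The *widths*

$$w_1\le w_2\le\dots\le w_d$$

of a cell are the standard deviations, along its principal axes, of the uniform distribution on it.

There is a natural probability measure on the pairs $(y,t)$, namely

$$\pi(S)=\sum_y\int_0^1 1_S(y,t)\,|F(y,t)|\,dt ,$$

where $|\cdot|$ denotes volume. To sample from $\pi$, draw $\theta$ uniformly in the patch, let a neuron $y$ fire, and draw $t$ uniformly from $(0,p_y(\theta))$.

### 2.4 Joint and Factorial Encoding

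A sequence of encoders is *joint* if the diameters of the cells tend uniformly to zero as $M\to\infty$.

An encoder is *factorial* if its neurons form $K$ banks with two properties. Each bank fires with probability $1/K$, whatever the input. The responses in bank $i$ depend only on one linear coordinate $\mathbf v_i\cdot\theta$.

The factorial encoder of [1] has $K=d=2$ and uses the coordinate axes. If $K>d$ the encoder is called *overcomplete*.

## 3 Unimodal Encoders

### 3.1 Minimum Distortion

For $n\ge d+2$ define

$$k=M^{2/(n-d+3)},\qquad \Delta=\frac1{M^2}\left(\frac kn+\frac{k^2}{n^2}\right). \tag{1}$$

**Theorem 1.** *Let $d\ge2$. There are constants $c,C,M_0$, depending only on the source, such that the following hold for all $n\ge d+2$ and $M\ge M_0$.*

*(a) Every unimodal encoder has $D\ge c\Delta$.*

*(b) Some unimodal factorial encoder, with $\lceil2(d+1)k\rceil$ banks and triangular responses, has $D\le C\Delta$.*

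*(c) If $d=2$, the bound in (a) holds for every $B$-peaked encoder, with $c$ depending also on $B$.*

Parts (a) and (c) are proved in appendix B, and part (b) in appendix C. The responses in (b) are piecewise linear in $\theta$. On a torus they may jump across the cuts $\theta_i=0$.

The value of $k$ has a simple interpretation when $n$ is fixed. With $K$ banks, each factor is resolved to about $K/M$. With probability of order $K^{-(n-d+1)}$, all the events fall in only $d-1$ banks, and one direction is then unresolved. The two contributions $(K/M)^2$ and $K^{-(n-d+1)}$ are equal at $K=k$.

Part (a) also covers responses that are sums of at most $B$ non-negative unimodal functions, with $c$ replaced by $c/B^2$. To see this, split each neuron into $B$ neurons, which cannot increase $D$, and apply (a) with $BM$ in place of $M$.

### 3.2 Shape of the Encoding Cells

The next result shows that the objective function forces the cell geometry of a factorial code.

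**Theorem 2.** *Let $d\ge2$ and $n\ge d+2$, and let a unimodal encoder satisfy $D\le A\Delta$.*

*(a) There are $\varepsilon>0$ and $M_1$, depending only on $A$ and the source, such that if $M\ge M_1$ then at least $\varepsilon M$ neurons have a cell with*

$$t\ge\frac{\varepsilon}{k},\qquad w_1\le\frac{k}{\varepsilon M},\qquad w_2\ge\varepsilon .$$

*(b) For every $\delta>0$ there is $\varepsilon>0$, depending only on $\delta$, $n$, $A$ and the source, such that a cell drawn from $\pi$ satisfies*

$$\varepsilon\le kt\le\frac1\varepsilon,\qquad \varepsilon\le\frac{Mw_1}{k}\le\frac1\varepsilon,\qquad w_2\ge\varepsilon$$

*with probability at least $1-\delta$.*

Since $k/M\le M^{-3/5}$, these cells are slabs. They are thin in exactly one direction, and their extent in the other $d-1$ directions does not shrink as the network grows. For fixed $n$, part (b) says that nearly all firing in the patch comes from such slabs, and it gives their thickness and response level. The proof is in appendix B.

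## 4 Unrestricted Encoders

In this section $d\ge1$ and $n\ge2$ are fixed, $M\to\infty$, and constants may depend on $n$. Let $D^*(M)$ be the infimum of $D$ over all encoders. The proofs are in appendix D.

### 4.1 When a Vector Quantiser Can Be Improved

**Theorem 3.** *If $d(n-1)\le4$, then $D^*(M)=M^{-2/d+o(1)}$. If $d(n-1)>4$, then*

$$M^{-(n-1)/2-o(1)}\le D^*(M)\le C\,M^{-4(n-1)/(d(n-1)+4)},$$

*and $4(n-1)/(d(n-1)+4)>2/d$.*

An improvement on the vector quantiser's exponent therefore takes six firing events on a circle and four on a surface. It takes three in dimensions 3 and 4, and two in all higher dimensions.

### 4.2 High-Dimensional Manifolds

**Theorem 4.** *If $d\ge2n$, then $D^*(M)=M^{-\gamma+o(1)}$, where*

$$\gamma=\max_{1\le j<n}\ \frac{n-j}{1+\frac d2\sum_{i=j+1}^n\frac1i}. \tag{2}$$

*In the same range there are unimodal encoders with $D\le M^{-\gamma d/(d+n)+o(1)}$.*

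These unimodal encoders are overcomplete and have vector-valued factors. Each bank reads $\lfloor d/(j+1)\rfloor+1$ linear coordinates, where $j$ maximises (2). When $d\gg n$, their exponent is close to the best that any encoder can achieve.

## 5 Joint Versus Factorial Encoding

On the 2-torus, Theorems 1 and 3 settle the exponent for every fixed $n$. The least error among unimodal encoders, or among $B$-peaked encoders with $B$ fixed, is

$$M^{-1+o(1)}\quad\text{if }n\le3,\qquad\text{and of order}\quad M^{-2(n-1)/(n+1)}\quad\text{if }n\ge4 .$$

For $n\le3$ no encoder of any kind has a better exponent than a joint encoder. For $n\ge4$ an overcomplete factorial encoder has the optimal order in these classes. By Theorem 2(a), every sequence of unimodal joint encoders has $D/\Delta\to\infty$ as $M\to\infty$, however $n\ge4$ varies with $M$. The same statements hold on a flat square.

There is no conflict with the crossover at $M\approx12$ in [1], which concerns $D_1+D_2$. For the two-bank factorial encoder that bound tends to $4/(n+1)$ as $M\to\infty$. Optimal decoding lowers this floor but cannot remove it, because a given bank is silent with probability $2^{-n}$. Increasing the number of banks removes the floor. In particular, for fixed $n$ the two constituent circles alone are not an optimal set of factors.

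Some restriction on the responses is needed in Theorem 1. On the 2-torus with $n=5$, the polynomial encoder of appendix D.2 has error $O(M^{-3/2})$, while the unimodal optimum has order $M^{-4/3}$. By Theorem 1(c), such a gain requires the number of peaks in some responses to grow without bound.

## 6 Asymptotic Results

The constants in Theorem 1 do not depend on $n$, so the two parameters may grow together. For $d\ge2$, $n\ge d+2$ and $M\ge M_0$, the unimodal optimum has order

$$\begin{cases}k^2/(nM)^2, & n\le k,\\[2pt] k/(nM^2), & n\ge k .\end{cases}$$

As $M\to\infty$, the boundary $n=k$ lies at $n\sim2\log M/\log\log M$.

Once $n\ge\log M$, the quantity $k$ is bounded. A bounded number of factors then suffices, and the error has order $1/(nM^2)$ in every fixed dimension $d\ge2$.

## 7 Conclusions

With optimal decoding and at least $d+2$ firing events, the least error of a unimodal network in dimension $d\ge2$ has the order given in (1). An overcomplete factorial encoder attains this order, and a large unimodal network cannot attain it without slab-shaped cells. Curvature is not needed. Factorial cell geometry is thus a consequence of minimising the reconstruction error, as was proposed in [1], and in this setting it persists in arbitrarily large networks.

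The results describe optimal networks and say nothing about whether a learning rule finds them. The leading constants remain open. So do the exact exponents of unimodal encoders with $d\ge3$ and $n\le d+1$, and of unrestricted encoders with $d<2n$, except where $d(n-1)\le4$.

## Appendix A. Two Lower Bounds

Restrict the encoder to the patch, and rescale the patch to $Q$. Put

$$R=\min_{\hat\theta(\cdot)}\sum_{\mathbf y}\int_Q\Pr(\mathbf y|\theta)\,\|\theta-\hat\theta(\mathbf y)\|^2\,d\theta .$$

Given a reconstruction $\mathbf x'$, choose $\hat\theta$ in the patch with $\phi(\hat\theta)$ nearest to $\mathbf x'$. For $\theta$ in the patch,

$$c\|\theta-\hat\theta\|\le\|\phi(\theta)-\phi(\hat\theta)\|\le2\|\phi(\theta)-\mathbf x'\| .$$

Hence $D\ge cR$, and all lower bounds may be proved for $R$. From now on $\hat\theta$ denotes a decoder that attains $R$.

### A.1 Limited Resolution

Write $\theta=(\theta_1,\xi)$ with $\xi\in[0,1]^{d-1}$.

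**Lemma 1.** *Let the encoder be $B$-peaked. Suppose that measurable functions $E_y(\xi)\ge0$ satisfy*

$$\sum_y\int E_y\,d\xi\le V,\qquad \sum_y\int_Q(p_y-E_y)_+\,d\theta\le\frac1{64n}.$$

*Then, with $c_B>0$ depending only on $B$,*

$$R\ge c_B\min\left\{1,\ \frac1{n^2V^2}+\frac1{nMV}\right\}.$$

*Proof.* The argument uses Le Cam's two-point method [15]. Put $g_y=\min(p_y,E_y)$ and $r_y=p_y-g_y$. Set

$$h=\min\left\{\frac14,\ \frac1{32B}\max\left(\frac1{nV},\frac1{\sqrt{nMV}}\right)\right\}.$$

Let $Q_h=\{\theta\in Q:\theta_1\le1-h\}$ and $\theta'=(\theta_1+h,\xi)$.

Suppose that $0\le f\le a$ on $[0,1]$, and that each superlevel set of $f$ consists of at most $B$ intervals. Integrating over the levels gives

$$\int_0^{1-h}|f(u+h)-f(u)|\,du\le2Bha .$$

Apply this on each line to $g_y$ and to $\sqrt{g_y}$. Since $\sum_y\int\sqrt{E_y}\le\sqrt{MV}$ by the Cauchy–Schwarz inequality, the results are

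$$\int_{Q_h}\sum_y|g_y(\theta')-g_y(\theta)|\,d\theta\le2BhV,$$

$$\int_{Q_h}\sum_y\left|\sqrt{g_y(\theta')}-\sqrt{g_y(\theta)}\right|d\theta\le2Bh\sqrt{MV}.$$

By the choice of $h$, either the first integral is at most $1/(16n)$ or the second is at most $1/(16\sqrt n)$. The quantity

$$\Gamma(\theta)=\sum_y\left(\sqrt{g_y(\theta')}-\sqrt{g_y(\theta)}\right)^2$$

is at most the first integrand, and is also at most the square of the second. In either case Markov's inequality gives $\Gamma\le1/(4n)$ outside a set of measure at most $1/4$. Similarly, $\sum_y(r_y(\theta)+r_y(\theta'))\le1/(4n)$ outside a set of measure at most $1/8$. Both bounds therefore hold on a set $\Omega\subset Q_h$ with $|\Omega|\ge3/8$.

The triangle inequality in the plane gives

$$\left(\sqrt{g+r}-\sqrt{g'+r'}\right)^2\le\left(\sqrt g-\sqrt{g'}\right)^2+r+r' .$$

Thus $\sum_y\sqrt{p_y(\theta)p_y(\theta')}\ge1-1/(4n)$ on $\Omega$. The corresponding sum for $n$ events is the $n$th power of this one, so it is at least $3/4$.

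Any two probability distributions satisfy $\sum\min(P,P')\ge\frac12(\sum\sqrt{PP'})^2$. Hence, on $\Omega$,

$$\sum_{\mathbf y}\min\{\Pr(\mathbf y|\theta),\Pr(\mathbf y|\theta')\}\ge\frac14 .$$

Finally, $\|\theta-\hat\theta\|^2+\|\theta'-\hat\theta\|^2\ge h^2/2$. Integrating over $\Omega$ gives $2R\ge\frac38\cdot\frac14\cdot\frac{h^2}2$. ∎

### A.2 Repeated Firing Events

Let $F$ be a convex cell with centroid $z$. Let $\mathcal E$ be the ellipsoid centred at the origin that has semi-axes $w_1,\dots,w_d$ along the principal axes of $F$. Kannan, Lovász and Simonovits [14, Theorem 4.1] proved that

$$z+\sqrt{(d+2)/d}\;\mathcal E\ \subset\ \overline F\ \subset\ z+\sqrt{d(d+2)}\;\mathcal E .$$

In particular,

$$z+\mathcal E\subset F\subset z+(d+1)\mathcal E,\qquad |F|\asymp w_1\cdots w_d,\qquad w_d\le\sqrt d. \tag{3}$$

**Lemma 2.** *Let the encoder be unimodal, let $1\le j\le n$, and put $m=\lceil d/j\rceil$. If every cell in a measurable set $S$ satisfies $t^{n-j}w_m^2\ge\eta$, then*

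$$R\ge\frac\eta4\left(2^{-d}\pi(S)\right)^j .$$

*Proof.* For given $y_1,\dots,y_j$ put

$$L(\theta)=\sum_{y_{j+1},\dots,y_n}\ \prod_{i>j}p_{y_i}(\theta)\ \|\theta-\hat\theta(\mathbf y)\|^2 .$$

Write each of the first $j$ response functions as an integral over its levels. This gives

$$R=\sum_{y_1,\dots,y_j}\int dt_1\cdots dt_j\int_IL(\theta)\,d\theta,\qquad I=\bigcap_{i=1}^jF(y_i,t_i). \tag{4}$$

Fix $j$ cells from $S$. Let cell $i$ have the smallest value of $w_m$ among them, and call that value $w$. Retain only the term of $L$ in which all the later events repeat $y_i$. On $I$ this gives

$$L(\theta)\ge t_i^{\,n-j}\|\theta-a\|^2$$

for a point $a$ that does not depend on $\theta$.

Since $j(m-1)<d$, some unit vector $u$ is orthogonal to the $m-1$ shortest axes of all $j$ cells. The vectors $\pm wu$ then belong to all $j$ ellipsoids.

Define the *core* of a cell as $F^\circ=(z+F)/2$, so that $|F^\circ|=2^{-d}|F|$. Let $I^\circ$ be the intersection of the $j$ cores. By (3) and convexity, $\theta\pm wu/2\in I$ whenever $\theta\in I^\circ$. Therefore

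$$2\int_I\|\theta-a\|^2d\theta\ge\int_{I^\circ}\left(\|\theta+\tfrac w2u-a\|^2+\|\theta-\tfrac w2u-a\|^2\right)d\theta\ge\frac{w^2}2|I^\circ| .$$

It follows that $\int_IL\ge\eta|I^\circ|/4$. Substitution in (4) gives

$$R\ge\frac\eta4\int_Q\left(\sum_y\int1_S(y,t)\,1\{\theta\in F^\circ(y,t)\}\,dt\right)^jd\theta .$$

The expression in brackets has integral $2^{-d}\pi(S)$ over $Q$. Jensen's inequality completes the proof. ∎

## Appendix B. Minimum Distortion and Cell Shape

In this appendix and the next, put $s=n-d+1\ge3$. From (1),

$$\Delta\le\frac{k^2}{M^2}=k^{-s}\le M^{-6/5}. \tag{5}$$

### B.1 Proof of Theorem 1(a)

Suppose that $R\le A\Delta$. For Theorem 1 it is enough to treat $A=1$, but a general $A$ is needed for Theorem 2. In this appendix constants may depend on $A$.

For $\Lambda\ge1$ let

$$S=\{(y,t):t^sw_2^2\ge(\Lambda/k)^s\}.$$

Apply Lemma 2 with $j=d-1$, for which $m=2$. Together with (5) it gives

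$$\pi(S)\le2^d\left(4A\Lambda^{-s}\right)^{1/(d-1)}. \tag{6}$$

Since $n=s+d-1$, one can choose $\Lambda=\Lambda(d,A)$ so that $\pi(S)\le1/(64n)$ for all $s\ge3$ at once.

A cell outside $S$ has $w_2<(\Lambda/(kt))^{s/2}$, and every cell has $w_2\le\sqrt d$. Outside $S$, therefore,

$$w_2\le\sqrt d\,\psi(kt),\qquad \psi(\tau)=\min\{1,(\Lambda/\tau)^{3/2}\},\qquad\int_0^\infty\psi=3\Lambda. \tag{7}$$

Let $P(y,t)$ be the projection of the ellipsoid $z+(d+1)\mathcal E$ onto the $\xi$ coordinates. Its $(d-1)$-dimensional volume is at most $Cw_2\cdots w_d\le Cw_2$. Define

$$E_y(\xi)=\int_0^11\{(y,t)\notin S,\ \xi\in P(y,t)\}\,dt .$$

Every level $t<p_y(\theta)$ whose cell is outside $S$ contributes to $E_y(\xi)$. Hence

$$\sum_y\int(p_y-E_y)_+\le\pi(S)\le\frac1{64n}.$$

By (7),

$$\int E_y\,d\xi\le C\int_{\{t:(y,t)\notin S\}}w_2\,dt\le\frac Ck. \tag{8}$$

Lemma 1 now applies with $V=CM/k$, and gives $R\ge c\Delta$. ∎

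### B.2 Proof of Theorem 1(c)

Here $d=2$ and $s=n-1$. Suppose that $R\le\Delta$. Let $a_y$ be the second coordinate of $\hat\theta(y,\dots,y)$. Retaining only the outputs in which a single neuron fires $n$ times gives

$$R\ge\sum_y\int_Qp_y(\theta)^{s+1}|\theta_2-a_y|^2\,d\theta .$$

Put $E_y(\theta_2)=(\Lambda/k)|\theta_2-a_y|^{-2/s}$. Wherever $p_y>E_y$, one has $p_y^s|\theta_2-a_y|^2>(\Lambda/k)^s$. Thus

$$\sum_y\int(p_y-E_y)_+\le(k/\Lambda)^sR\le\Lambda^{-s}\le\frac1{64n}$$

for a large absolute constant $\Lambda$. Since $2/s\le2/3$, it is also true that $\int_0^1E_y\le C/k$. Lemma 1 with $V=CM/k$ proves the claim. ∎

### B.3 Proof of Theorem 2

After $A$ has been multiplied by a constant, $R\le A\Delta$, so section B.1 applies.

*Part (a).* For $0<\eta<1$, let $Y_\eta$ be the set of neurons that have a cell with $t\ge\eta/k$ and $w_2\ge\eta$. For $y\notin Y_\eta$, the estimate (8) improves to

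$$\int E_y\le\frac Ck\left(\eta+\int_0^\infty\min\{\eta,\psi(\tau)\}\,d\tau\right)\le\frac{C\eta^{1/3}}k .$$

If $|Y_\eta|\le\eta M$, Lemma 1 applies with $V=C\eta^{1/3}M/k$, and gives

$$R\ge c\min\{1,\eta^{-1/3}\Delta\}.$$

By (5), this contradicts $R\le A\Delta$ when $\eta$ is a small constant and $M$ exceeds a large constant. Hence $|Y_\eta|>\eta M$.

Choose one qualifying cell $F(y,t_y)$ for each $y\in Y_\eta$. Since

$$\sum_{y\in Y_\eta}t_y|F(y,t_y)|\le\sum_y\int p_y=1,$$

at least half of these cells have volume at most $2k/(\eta^2M)$. By (3) the volume of each is at least $cw_1\eta^{d-1}$. They therefore have $w_1\le Ck/(\eta^{d+1}M)$, which proves (a).

*Part (b).* By (6), $\Lambda$ can be enlarged so that $\pi(S)\le\delta/3$. Let $S'=\{w_1\ge Lk/M\}$. Lemma 2 with $j=n$ and $m=1$ gives

$$\pi(S')\le2^d(4A/L^2)^{1/n}.$$

Choose $L$ so that this is at most $\delta/3$.

Take $\varepsilon\le1/L$, and let $Z$ be the set of cells outside $S\cup S'$ that violate the conclusion. Use $|F|\le Cw_1w_2$ and the substitution $\tau=kt$ to obtain

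$$\pi(Z)\le\frac CM\sum_y\int_0^\infty1_Z\,\frac{Mw_1}k\,w_2\,d\tau .$$

A cell in $Z$ has $Mw_1/k<\varepsilon$, or $w_2<\varepsilon$, or $\tau\notin[\varepsilon,1/\varepsilon]$. It also satisfies (7) and $Mw_1/k<L$. Consequently

$$\pi(Z)\le C\int_0^\infty\left(\varepsilon\psi+L\min\{\varepsilon,\psi\}+L\psi\,1\{\tau\notin[\varepsilon,1/\varepsilon]\}\right)d\tau .$$

This bound does not involve $M$ or the encoder. It tends to zero with $\varepsilon$ by dominated convergence, so it can be made at most $\delta/3$. ∎

## Appendix C. An Overcomplete Factorial Encoder

This appendix proves Theorem 1(b). It is enough to bound the mean squared error in $\theta$ uniformly over $Q$, because an estimate can be projected onto $Q$ and then mapped by $\phi$.

### C.1 Construction

Put

$$K=\lceil2(d+1)k\rceil,\qquad b=\max(1,K/n),\qquad \mu=\max(1,n/K),\qquad h=\frac{18db}M .$$

For $1\le i\le K$, bank $i$ has spacing

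$$h_i=h\max(1,i/b)^2$$

and an independent standard Gaussian direction $\mathbf v_i\in\mathbb R^d$. The spacings are unequal so that the early banks supply precision, while the later ones cheaply guard against unresolved directions.

The responses are

$$p_{i,l}(\theta)=\frac1K\left(1-\left|\frac{\mathbf v_i\cdot\theta}{h_i}-l\right|\right)_+,\qquad l\in\mathbb Z,$$

and those that vanish on $Q$ are omitted. They are unimodal and sum to one.

Bank $i$ contains at most $\|\mathbf v_i\|_1/h_i+3$ neurons. Also $\mathbb E\|\mathbf v_i\|_1\le d$ and

$$\sum_i\frac1{h_i}\le\frac1h\int_0^\infty\min(1,b^2/u^2)\,du=\frac M{9d}.$$

The expected number of neurons is thus at most $M/9+3K$. Since $k\le M^{2/5}$, this is at most $M/3$ for $M\ge M_0(d)$.

### C.2 Decoding

Let $N_i$ be the number of events in bank $i$. The banks that fire are chosen uniformly, independently of $\theta$ and of the directions. Given those banks, the reported values $lh_i$ are independent. Each has mean $\mathbf v_i\cdot\theta$ and variance at most $h_i^2$.

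Least squares with weights $h_i^{-2}$ therefore gives an unbiased estimate whose covariance is at most $G^{-1}$, where

$$G=\sum_i\frac{N_i}{h_i^2}\,\mathbf v_i\mathbf v_i^{T}.$$

If $G$ is singular or $\operatorname{tr}G^{-1}>1$, use the centre of $Q$ instead. The conditional mean squared error is then at most $dX$, where

$$X=\min\{1,\operatorname{tr}G^{-1}\},$$

with $X=1$ for singular $G$.

It will be shown that $\mathbb EX\le C\Delta$, averaged over both counts and directions. By Markov's inequality, the directions require more than $M$ neurons with probability at most $1/3$. They give an average of $X$ over the counts above $3C\Delta$ with probability at most $1/3$. Some choice of directions therefore proves the theorem.

For $r\ge d$, each diagonal entry of $(\sum_{i\le r}\mathbf v_i\mathbf v_i^T)^{-1}$ has the law of $1/\chi^2_{r-d+1}$. This is because its reciprocal is the squared distance of a Gaussian vector in $\mathbb R^r$ from the span of $d-1$ others. Moreover, $\mathbb E(\chi^2_q)^{-\beta}<\infty$ when $\beta<q/2$.

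Suppose that $d-1+q$ banks have $N_i/h_i^2\ge\lambda^{-2}$. Using $\min(1,u)\le u^\beta$ and the subadditivity of $u^\beta$ gives

$$\mathbb E[X\mid N_1,\dots,N_K]\le C_{q,\beta}\,\lambda^{2\beta}\qquad\text{for }0<\beta\le1,\ \beta<q/2. \tag{9}$$

This will be used with $\beta=q/3$ for $q=1,2,3$. For $q=0$ the corresponding bound is just $X\le1$.

Let $J$ be the number of distinct banks that fire. A union bound gives

$$\Pr(J\le r)\le\binom Kr\left(\frac rK\right)^n\le r^nK^{r-n}\qquad(r\le K). \tag{10}$$

Let $a=h_K$ be the largest spacing. Since $K/b\le n$, it satisfies

$$a\le hn^2,\qquad a\le\frac{18dnK}{M}\le Cnk^{-s/2}.$$

### C.3 At Most $d+1$ Banks Fire

Apply (9), with $\lambda=a$, and (10) to the three cases $J\le d-1$, $J=d$ and $J=d+1$. This gives

$$\mathbb E[X;\,J\le d+1]\le C(d+1)^nK^{-s}\sum_{q=0}^2\left(Ka^{2/3}\right)^q .$$

Because $s\ge3$, one has $Ka^{2/3}\le Cn^{2/3}k^{1-s/3}\le Cn^{2/3}$. The choice of $K$ gives $(d+1)^nK^{-s}\le C2^{-s}k^{-s}$. By (5),

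$$\mathbb E[X;\,J\le d+1]\le Cn^{4/3}2^{-s}k^{-s}\le\frac{Ck^2}{n^2M^2}\le C\Delta .$$

### C.4 At Least $d+2$ Banks Fire

Call bank $i$ *full* if $N_i\ge\mu/2$. Let $T$ be the index of the $(d+2)$th full bank, with $T=\infty$ if there is none.

A given block of $q$ banks contains no full bank with probability at most $e^{-nq/(8K)}$. To check this, note that if $K\ge n$ the block must receive no event. If $K<n$, it must receive less than half of its expected number of events, and the Chernoff bound applies.

For $d+2\le m\le K$, select $d+2$ disjoint blocks of size $\lfloor m/(d+2)\rfloor$ among the first $m$ banks. If $T>m$, one of these blocks has no full bank. Hence

$$\Pr(T>m)\le(d+2)\exp\left(-\frac{nm}{16(d+2)K}\right).$$

Since $n/K\ge1/b$ and $b\ge1$, it follows that

$$\mathbb E\left[\max(1,T/b)^4;\,T<\infty\right]\le C,\qquad\Pr(T=\infty)\le Ce^{-cn}.$$

Apply (9) with $q=3$ and $\beta=1$. When $T<\infty$, take $\lambda^2=2h_T^2/\mu$. When $T=\infty$ and $J\ge d+2$, take $\lambda=a$. Since $\mu\le n$, the result is

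$$\mathbb E[X;\,J\ge d+2]\le\frac{Ch^2}\mu+Ch^2n^4e^{-cn}\le\frac{Ch^2}\mu .$$

Finally, $h^2/\mu$ is a constant multiple of $K^2/(nM)^2$ if $K\ge n$, and of $K/(nM^2)$ otherwise. Both are at most $C\Delta$. ∎

## Appendix D. Unrestricted Encoders

Here $n$ and $d$ are fixed, $M$ is large, and constants may depend on $n$. The notation $f\succeq g$ means that $f\ge cg/(\log M)^C$.

### D.1 Lower Bounds in Theorem 3

For a dyadic level $t$, put $A_y=\{\theta:t\le p_y(\theta)<2t\}$. Responses below $M^{-2}$ carry total probability at most $1/M$. Sets $A_y$ of volume below $M^{-2}$, taken over all levels, carry at most $4/M$.

The remaining sets fall into $O(\log^2M)$ dyadic classes of level and volume. There are therefore numbers $t$ and $v$, and a family of $N\le M$ neurons, for which

$$v\le|A_y|<2v,\qquad Ntv\succeq1 .$$

In particular $v\ge tv\succeq1/M$.

Let $\rho(\theta,\theta')$ be the number of neurons in this family whose sets $A_y$ contain both points. For any set $I$ of positive volume,

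$$\min_a\int_I\|\theta-a\|^2d\theta=\frac1{2|I|}\iint_{I\times I}\|\theta-\theta'\|^2\,d\theta\,d\theta' .$$

Apply this to $I=A_{y_1}\cap\dots\cap A_{y_n}$, whose volume is at most $2v$, and sum over all $n$-tuples from the family. This gives

$$R\ge\frac{t^n}{4v}\iint\rho^n\,\|\theta-\theta'\|^2\,d\theta\,d\theta'. \tag{11}$$

Now $\iint\rho\ge Nv^2$, and pairs closer than $cv^{1/d}$ contribute at most $Nv^2/2$ if $c$ is small. Hence some shell $Z=\{\ell\le\|\theta-\theta'\|<2\ell\}$, with $cv^{1/d}\le\ell\le\sqrt d$, satisfies $\iint_Z\rho\succeq Nv^2$.

The integral in (11) can be estimated on this shell in two ways. Since $\rho$ is an integer, $\rho^n\ge\rho$, and so

$$R\succeq t^nNv\,\ell^2\succeq t^{n-1}\ell^2 .$$

Since $|Z|\le C\ell^d$, Hölder's inequality gives

$$R\succeq\frac{t^n}v\,\ell^2\,(Nv^2)^n\ell^{-d(n-1)}\succeq v^{n-1}\ell^{2-d(n-1)} .$$

Multiplying the two estimates gives

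$$R^2\succeq M^{-(n-1)}\,\ell^{\,4-d(n-1)}.$$

If $d(n-1)\le4$, substitute $\ell\succeq M^{-1/d}$ to obtain $R\succeq M^{-2/d}$. Otherwise substitute $\ell\le\sqrt d$ to obtain $R\succeq M^{-(n-1)/2}$. ∎

### D.2 Upper Bounds in Theorem 3

A partition of $Q$ into equal cubes always gives $D\le CM^{-2/d}$.

For an improvement, a Reed–Solomon code is used. Let $q$ be a power of $2^d$, let $K\le q$, and let $2\le r\le n$. Divide $Q$ into $q^r$ equal cubes, and label them by the polynomials $f$ of degree less than $r$ over $\mathbb F_q$. A firing event reports a point $a$, drawn uniformly from $K$ fixed field elements, together with $f(a)$. This takes $Kq$ neurons.

Any $r$ distinct evaluations determine the cube. By (10),

$$D\le C\left(q^{-2r/d}+K^{-(n-r+1)}\right).$$

Suppose that $d(n-1)>4$, and put $\alpha=d(n-1)/(d(n-1)+4)>1/2$. Take $r=2$, $q\asymp M^\alpha$ and $K\asymp M^{1-\alpha}$, with $Kq\le M$. Both terms then have order $M^{-4(n-1)/(d(n-1)+4)}$. ∎

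The example in section 5 has $d=2$, $n=5$, $r=3$ and $K=q\asymp\sqrt M$.

### D.3 Lower Bound in Theorem 4

Suppose that $R\le M^{-g}$ for a fixed $g>0$ and arbitrarily large $M$. It must be shown that $g\le\gamma$.

Put $\varepsilon=c/\log M$. As in section D.1, there is a dyadic level $t=M^{-\kappa}$, with $\kappa\ge0$, such that the responses in $[t,2t)$ carry probability at least $2\varepsilon$. Define

$$\mathcal Y(\theta)=\{y:t\le p_y(\theta)<2t\},\qquad \Omega=\Big\{\theta:\sum_{y\in\mathcal Y(\theta)}p_y(\theta)\ge\varepsilon\Big\}.$$

Then $|\Omega|\ge\varepsilon$, and $\mathcal Y(\theta)$ has at least $\varepsilon/(2t)$ elements for each $\theta\in\Omega$.

Consider an auxiliary experiment in which $\Theta$ is uniform on $\Omega$, and $Y_1,\dots,Y_n$ are conditionally independent and uniform on $\mathcal Y(\Theta)$. Let $R_j$ be the least mean squared error in estimating $\Theta$ from $Y^j=(Y_1,\dots,Y_j)$.

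In $R$, retain only the terms with $\theta\in\Omega$, with $y_1,\dots,y_j\in\mathcal Y(\theta)$, and with all later events equal to $y_1$. This gives

$$R\ge t^{n-j}\,\varepsilon\,(\varepsilon/2)^jR_j .$$

Since also $R_j\le d$, it follows that

$$R_j\le M^{-e_j+o(1)},\qquad e_j=\big(g-(n-j)\kappa\big)_+ .$$

Let $U_j$ be the dyadic cube containing $\Theta$ whose side lies in $(\frac12M^{-e_j/2},M^{-e_j/2}]$. Put $U_0=Q$ and $e_0=0$. The $e_j$ are non-decreasing, so these cubes are nested.

The density of $\Theta$ is at most $1/\varepsilon$, so the entropy of $U_j$ is

$$H(U_j)=\left(\tfrac d2e_j+o(1)\right)\log M .$$

The integer displacement between $U_j$ and the cube of the same size containing the estimate has second moment at most $M^{o(1)}$. An integer vector with second moment $\sigma^2$ has entropy at most $\frac d2\log(C(1+\sigma^2))$. Hence $H(U_j\mid Y^j)=o(\log M)$.

The remaining step is the entropy argument of multilevel diversity coding [6, 7]. The two entropy estimates give

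$$H(Y^j\mid U_{j-1})\ge H(Y^j\mid U_j)+\left(\tfrac d2(e_j-e_{j-1})-o(1)\right)\log M .$$

The events are exchangeable given $U_j$, so for $j<n$

$$\tfrac1jH(Y^j\mid U_j)\ge\tfrac1{j+1}H(Y^{j+1}\mid U_j).$$

At the two ends of the chain, $H(Y_1)\le\log M$ and

$$\tfrac1nH(Y^n\mid U_n)\ge H(Y_1\mid\Theta)\ge(\kappa-o(1))\log M .$$

Combining these inequalities gives

$$1+o(1)\ge\kappa+\frac d2\sum_{j=1}^n\frac{e_j-e_{j-1}}j .$$

The right side is a piecewise linear function of $\kappa\ge0$, and it increases for $\kappa\ge g$. Its minimum is therefore at $\kappa=0$ or at a corner $\kappa=g/(n-j)$, with $1\le j<n$. The values at these points are

$$\frac{dg}2\qquad\text{and}\qquad\frac g{n-j}\left(1+\frac d2\sum_{i=j+1}^n\frac1i\right).$$

Thus $g\le\max(2/d,\gamma)$. When $d\ge2n$, the term $j=n-1$ of (2) is at least $n/d\ge2/d$. Hence $g\le\gamma$. ∎

### D.4 Upper Bounds in Theorem 4

Let $j$ maximise (2), and put $\kappa=\gamma/(n-j)$.

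*An unrestricted encoder.* The layering follows [5]. Let $K$ be the largest power of $2^{2(n!)}$ that does not exceed $M^\kappa$. For $j<i\le n$ put $q_i=K^{d/(2i)}$. Each $q_i$ is a power of two, and $q_i\ge K$ because $d\ge2n$.

Expand the coordinates of $\theta$ in base $\sqrt K$. The vector of $(i-j)$th digits takes $K^{d/2}=q_i^{\,i}$ values. Identify it with a polynomial $f_i$ of degree less than $i$ over $\mathbb F_{q_i}$.

A firing event reports a uniform index $a\in\{1,\dots,K\}$, and the value of each $f_i$ at the $a$th element of its field. This takes $K\prod_iq_i=K^{1/\kappa}\le M$ neurons.

If $i>j$ distinct indices occur, the first $i-j$ digits of every coordinate are known, and the squared error is at most $dK^{-(i-j)}$. By (10), this case has probability $O(K^{i-n})$. At most $j$ distinct indices occur with probability $O(K^{j-n})$. Each case therefore contributes $O(K^{-(n-j)})=O(M^{-\gamma})$.

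*A unimodal encoder.* Put $m_i=\lfloor d/i\rfloor+1$ for $j<i\le n$, and $m_{n+1}=0$. Give each of $K$ banks $m_{j+1}$ independent Gaussian directions. For each $i$, quantise $m_i-m_{i+1}$ of these directions with spacing $K^{-(i-j)/2}$.

Each response is $1/K$ times a product of triangular functions, one for each direction of its bank. It is log-concave, and hence unimodal. Since $\sum_i(m_i-m_{i+1})(i-j)=\sum_im_i$, the expected number of neurons is at most $CK^{1/\kappa'}$, where

$$\frac1{\kappa'}=1+\frac12\sum_{i=j+1}^nm_i .$$

Take $K=\lfloor cM^{\kappa'}\rfloor$, so that this expectation is at most $M/3$.

Decode as in section C.2. If $i>j$ distinct banks fire, they supply $im_i\ge d+1$ independent directions with spacing at most $K^{-(i-j)/2}$. The argument for (9), with $q=2$, bounds the expected squared error by $C_\beta K^{-\beta(i-j)}$ for every $0<\beta<1$. By (10), the overall expected error is at most $C_\beta K^{-\beta(n-j)}$.

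Selecting the directions by Markov's inequality, and letting $\beta\to1$, gives $D\le M^{-(n-j)\kappa'+o(1)}$. Finally $m_i\le(d/i)(1+n/d)$, so $(n-j)\kappa'\ge\gamma d/(d+n)$. ∎
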